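# Almost-linear pricing of non-elementary routes for capacitated arc routing on pre-processed minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Arc routing; Column generation; Graph minors; Voronoi diagrams

**Abstract.** Non-elementary routes for the capacitated arc routing problem can be priced on a complete graph, in time quadratic in the number $|E_R|$ of required edges. They can also be priced on the road network itself, in time that grows with the number of non-required edges. We ask whether both costs can be avoided at once. Fix $h$ and $\varepsilon>0$. For networks with no $K_h$ minor, fixed traversing costs, integer demands and capacity $Q$, we give an exact randomised routine that takes $\mathcal O(Q|E_R|^{1+\varepsilon})$ expected time per call. It needs one pre-processing stage, whose time and space are polynomial, with a very large degree depending on $h$ and $\varepsilon$. Conversely, if zero costs are allowed, a class of networks that excludes no minor contains a copy of every pricing problem. The main tool is a dynamic data structure for exact, additively weighted nearest-neighbour queries in minor-free graphs.

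## 1. Introduction

A gritting or sweeping fleet may service only a small part of the network on which it travels. The usual model for such operations is the *capacitated arc routing problem* (CARP) of Golden and Wong [1]. An instance has a connected undirected graph $G=(V,E)$, a depot $0$, and a traversing cost $c_e\ge 0$ for each edge. The edges in a set $E_R$ are *required* and carry positive integer demands $q_e$. They must be serviced, at least total cost, by closed walks through the depot that each deliver at most $Q$ units.

When the CARP is solved by column generation, a pricing problem is solved many times on the same network with different dual prices. If *non-elementary* routes are allowed, so that a route may service an edge repeatedly, the traditional routine works on a complete graph and takes $\mathcal O(Q|E_R|^2)$ time. Letchford and Oukil [2] worked on $G$ itself and obtained $\mathcal O(Q(|E|+|V|\log|V|))$. Their routine was the faster of the two on three test sets and the slower on the fourth. They traced the exception to the presence of many non-required edges.

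This suggests a question: *can the sparsity of the network be exploited without paying for its non-required edges?* When $|V|$ is about $|E_R|^2$, both routines are at least quadratic in $|E_R|$, although the dynamic programming table needs only $\mathcal O(Q|E_R|)$ entries.

We show that the answer is yes for every class of networks that excludes a minor. Fix $h$ and $\varepsilon>0$, and suppose that $G$ has no $K_h$ minor and that the traversing costs are the same in all calls. After polynomial pre-processing, each call can then be answered exactly in $\mathcal O(Q|E_R|^{1+\varepsilon})$ expected time. More generally, suppose that the minor is excluded only after deleting a given set $E_0$ of edges, such as the overpasses of a road network. The bound then becomes $\mathcal O(Q(|E_R|+|E_0|)^{1+\varepsilon})$. On the other hand, with zero costs allowed, any class that excludes no minor can simulate all graphs.

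The result is theoretical. The degree of the pre-processing polynomial depends on $h$ and $\varepsilon$ and is far too large for practical use.

Section 2 reviews earlier approaches. Section 3 constructs the separators that we need, and Section 4 turns them into a data structure. Section 5 applies it to pricing, and Section 6 concludes.

We use the following conventions. A graph has a $K_h$ *minor* if it contains $h$ disjoint connected subgraphs that are pairwise joined by edges. We write $V_R$ for the set of end-vertices of required edges and $sp(i,j)$ for distance in $G$. In a rooted forest, the *root path* of a vertex is the path to it from the root of its tree. Additions, subtractions, comparisons, table look-ups and random draws take unit time. Hidden constants may depend on $h$ and $\varepsilon$.

## 2. Existing approaches

### 2.1. The dynamic programme

We follow the notation of [2]. Let $\pi_e$ be the dual price of $e\in E_R$ and let $T=V_R\cup\{0\}$. For $i\in T$, let $f(i,q)$ be the least reduced cost of a walk from the depot to $i$ that delivers $q$ units. For $q\geq 1$, define $g(i,q)$ likewise for walks that end with a service. Put $g(0,0)=0$ and $g(i,0)=\infty$ for $i\ne0$. Then

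$$g(j,q)=\min\{f(i,q-q_{ij})+c_{ij}-\pi_{ij}:\ \{i,j\}\in E_R,\ q_{ij}\le q\}\qquad(q\ge1),\tag{1}$$

$$f(i,q)=\min_{j\in T}\{g(j,q)+sp(j,i)\}\qquad(q\ge 0).\tag{2}$$

The least reduced cost of a route is $\min_{1\le q\le Q}f(0,q)$. For each $q$, recursion (1) takes $\mathcal O(|E_R|)$ time. The bottleneck is (2), a min-plus product of a fixed distance matrix with a changing vector.

### 2.2. The complete and sparse approaches

The *complete* approach evaluates (2) from a stored distance matrix. It descends from the $q$-routes of Christofides et al. [3] and was used for the CARP in [4,5]. The *sparse* approach of [2] evaluates (2) by one run of Dijkstra's algorithm. It was developed further in [6,7]; see Pecin and Uchoa [8] for a comparison of the underlying formulations.

One might hope to combine the two by shrinking $G$ in advance. However, Krauthgamer et al. [9] showed that a minor preserving the distances among $k$ vertices can need $\Omega(k^2)$ vertices, even when $G$ is planar.

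### 2.3. Methods for planar and minor-free graphs

In planar graphs, computations like (2) are fast when the vertices concerned lie on few faces; see Fakcharoenphol and Rao [10]. Following Cabello [11], additively weighted Voronoi diagrams can also be built, after pre-processing, in time almost linear in the number of sites [12–14]. Those results place the sites on a bounded number of faces.

For minor-free graphs, the path separators of Abraham and Gavoille [15] yield approximate distances. Arguments based on VC-dimension yield exact subquadratic algorithms for problems such as unweighted diameter [16,17], with exponents that approach 2 as $h$ grows. We know of no published almost-linear bound for (2) in minor-free graphs.

Two earlier ideas underlie our method. One is Clarkson's use of a random sample of sites to organise nearest-neighbour search [18]. The other is the use of short separators in planar Voronoi diagrams, due to Marx and Pilipczuk [19] and combined with sampling by Pilipczuk et al. [20]. We extend such separators to minor-free graphs. We then show that a polynomial number of them, stored in advance, suffice for all site sets and all weights.

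## 3. Separators made of few paths

In this section $r\ge1$ is a fixed integer. We show that, given a spanning forest with $r$ roots, a graph can be separated along $\mathcal O(\sqrt r)$ root paths. For minor-free graphs, a bounded number of vertices must be removed before the forest is chosen.

We use two standard facts about tree decompositions. The nodes whose bags meet a given connected subgraph form a subtree, and every clique is contained in a bag.

### 3.1. Graphs on surfaces

For $r=1$, the following construction is essentially that of Eppstein [21].

**Lemma 1.** *For each $\gamma$ there is a constant $b_\gamma$ with the following property. Let $L$ be a graph drawn without crossings on a surface of Euler genus at most $\gamma$, and let $F$ be a rooted spanning forest of $L$ with at most $r$ roots. Then one can find in polynomial time a tree decomposition of $L$ in which every bag is a union of at most $b_\gamma\sqrt r$ root paths.*

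**Proof.** The case of fewer than three vertices is trivial. Otherwise, after adding edges, with loops and parallel edges allowed, we may assume that $L$ triangulates a surface of Euler genus at most $\gamma$. Let $D$ be the dual graph with the duals of the edges of $F$ deleted.

For a vertex $v$, let $\Phi_v$ be the set of faces incident with $v$ or with a descendant of $v$. Consider a closed curve running tightly around the subtree rooted at $v$. It visits exactly the faces in $\Phi_v$. It crosses no edge of $F$, except that it crosses the parent edge of $v$, if there is one, exactly once. Hence $\Phi_v$ is connected in $D$. Applying this to the roots shows that the two faces beside any forest edge are connected in $D$, so $D$ is connected.

The graph $D$ has maximum degree at most 3. By Euler's formula, its number of edges exceeds its number of vertices by at most $r+\gamma-2$. Repeatedly delete vertices of degree 1 and suppress vertices of degree 2, which preserves this excess. What remains is a single vertex, a cycle, or a cubic multigraph with at most $2(r+\gamma-2)$ vertices.

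A $K_p$-minor-free graph on $N$ vertices has treewidth at most $p^{3/2}\sqrt N$ [22], and graphs on our surface exclude some fixed $K_p$. The remaining graph therefore has a tree decomposition of width $\mathcal O(\sqrt r)$, which can be found by enumeration. Undoing the reductions does not increase the width, except possibly to 2. We thus obtain a tree decomposition of $D$ of width $\mathcal O(\sqrt r)$.

In each of its bags, replace every face by the root paths of its three corners. A vertex $v$ lies in the new bag exactly when the old bag meets $\Phi_v$, and these bags form a subtree. Every edge of $L$ lies on a face, and hence in some new bag. $\square$

### 3.2. Graphs with an excluded minor

From here to the end of Section 4, $H$ is a connected $K_h$-minor-free graph with $n\geq 2$ vertices.

Consider a tree decomposition of $H$ with bags $B_t$. The *torso* at $t$ is obtained from $H[B_t]$ by making $B_t\cap B_{t'}$ a clique for every neighbour $t'$ of $t$. The neighbours of any one component of $H-B_t$ all lie in one of these cliques.

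We need the structure theorem of Robertson and Seymour [23]. It states that there is a constant $a=a(h)$ such that $H$ has a tree decomposition of the following kind. Adjacent bags share at most $a$ vertices. Each node $t$ has a set $A_t\subseteq B_t$ of at most $a$ vertices whose deletion from the torso leaves a graph $L_0\cup L_1\cup\dots\cup L_a$, where:

1. $L_0$ is drawn without crossings on a surface of Euler genus at most $a$.
2. The *vortices* $L_1,\dots,L_a$ are vertex-disjoint and possibly empty, and are assigned disjoint closed discs on the surface. The disc of $L_i$ meets the drawing exactly in the vertices $u_1,\dots,u_p$ common to $L_0$ and $L_i$. These *boundary vertices* lie on the boundary of the disc in this order.
3. $L_i$ has a path decomposition with bags $W_1,\dots,W_p$, each of size at most $a$, such that $u_j\in W_j$.

For fixed $h$, this structure can be computed in polynomial time [24]. We fix one such decomposition. The treatment of vortices in the next proof follows Grohe [25].

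**Lemma 2.** *There is a constant $b=b(h)$ with the following property. Let $t$ be a node, let $U$ be the vertex set of a union of components of $H-A_t$, and let $F$ be a rooted spanning forest of $H[U]$ with at most $r$ roots. In polynomial time one can find a tree $\mathcal S$, a "home" node of $\mathcal S$ for each vertex of $U$, and a set $S_\nu\subseteq U$ for each node $\nu$ of $\mathcal S$, such that:*

*(i) $S_\nu$ is covered by a specified list of at most $b\sqrt r$ root paths of $F$;*

*(ii) each component of $H[U]-S_\nu$ either is a component of $H-B_t$, or has all its homes in one component of $\mathcal S-\nu$.*

**Proof.** If $U$ is empty, a single node with an empty set suffices. Otherwise, let $L$ be the subgraph of the torso induced by $U\cap B_t$.

*Passing to the torso.* Define a forest $F'$ on $U\cap B_t$ by letting the parent of $v$ be its nearest proper $F$-ancestor in $B_t$, if there is one. Such a pair of vertices is either adjacent in $H$ or joined through one component of $H-B_t$. So $F'$ is a spanning forest of $L$.

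A root of $F'$ is either a root of $F$, or a neighbour of the component of $H-B_t$ that contains its $F$-root. Hence $F'$ has at most $ar$ roots. The vertices of any root path of $F'$ lie on one root path of $F$.

*Handling the vortices.* Delete from $L_0$ the non-boundary vertices outside $U$. In the disc of each non-empty vortex, draw the path $u_1\cdots u_p$ and a new vertex adjacent to every $u_j$. Call the resulting graph $L^+$.

Make each new vertex a root, with the boundary vertices of its disc as children. Let every other vertex of $L^+$ keep its $F'$-parent, if it has one. That parent edge belongs to $L_0$, because the vertex lies in no vortex. This defines a spanning forest $F^+$ of $L^+$ with at most $ar+a$ roots. Each root path of $F^+$ contains at most one boundary vertex, and its vertices in $U$ lie on one root path of $F$.

Apply Lemma 1 to $L^+$ and $F^+$. Whenever a bag contains a boundary vertex $u_j$, add $W_j$ to it; do this once, using the original bags. A vortex vertex belongs to consecutive sets $W_j,\dots,W_{j'}$, and $u_j\cdots u_{j'}$ is a path in $L^+$. The enlarged bags containing that vertex therefore form a subtree. Each vortex edge also lies in an enlarged bag.

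Restricting the bags to $U\cap B_t$ now gives a tree decomposition $(\mathcal S,(S_\nu))$ of $L$. Each path in an original bag brought in at most $a$ further vertices, and those in $U$ are covered by their own root paths in $F$. This proves (i).

*Assigning homes.* For $v\in U\cap B_t$, let the home be any node whose bag contains $v$. Now let $C\subseteq U$ be a component of $H-B_t$. Its neighbours in $U$ form a clique of $L$. Let the home of every vertex of $C$ be one fixed node whose bag contains this clique.

Let $K$ be a component of $H[U]-S_\nu$. Its neighbours in $H$ lie in $A_t\cup S_\nu\subseteq B_t$. So if $K$ misses $B_t$, it is a component of $H-B_t$.

Otherwise $K\cap B_t$ is non-empty and connected in $L-S_\nu$. The nodes whose bags meet it then lie in one component of $\mathcal S-\nu$. These nodes include the homes of the vertices of $K\cap B_t$. They also include the home of every component $C$ of $H-B_t$ inside $K$, since $C$ has a neighbour in $K\cap B_t$. This proves (ii). $\square$

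We will choose nodes by means of centroids. Given a multiset of $N$ nodes of a tree, a *centroid* is a node whose deletion leaves at most $N/2$ of them in each component. With tables of preorder numbers, depths and lowest common ancestors, a centroid can be found in $\mathcal O(1+N\log N)$ time. Sort the multiset in preorder and compute the lowest common ancestor of the first and last member of each run of $\lfloor N/2\rfloor+1$ consecutive members. The deepest of these is the deepest node whose subtree holds more than $N/2$ members, and is therefore a centroid.

## 4. A data structure for nearest sites

Give the edges of $H$ non-negative lengths. A *site* is a vertex $x$ with a real weight $w_x$; each vertex carries at most one site at a time. At a vertex $v$, we rank the sites by weight plus distance to $v$, breaking ties by a fixed numbering of the vertices. We write $x\prec_v y$ if $x$ is ranked before $y$. A *query* at $v$ asks for the first site in this ranking.

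Rankings in a subgraph $H-A$ are defined in the same way. They use distances in $H-A$ and include only the sites in the component of $v$.

### 4.1. Voronoi forests and random samples

The statements in this subsection hold in $H$ and in every $H-A$.

**Lemma 3.** *If $u$ lies on a shortest path from $y$ to $v$, and $x\prec_u y$, then $x\prec_v y$.*

**Proof.** Writing $d$ for distance, we have

$$w_x+d(x,v)\le w_x+d(x,u)+d(u,v)\le w_y+d(y,u)+d(u,v)=w_y+d(y,v).$$

If equality holds throughout, then $x$ and $y$ tie at $u$, so $x$ has the smaller number. $\square$

Let $R$ be a set of sites, and let $U$ be the union of the components that contain a site of $R$. The *owner* of $v\in U$ is the first site of $R$ at $v$. By Lemma 3, it also owns every vertex on a shortest path from itself to $v$.

Fix a shortest-path tree from every vertex. Join each $v\in U$ other than its own owner to its predecessor in the owner's tree. This gives the *Voronoi forest* of $R$. It spans $U$ and has at most $|R|$ roots. The root path of $v$ is a shortest path from the owner of $v$.

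Call an initial segment of the ranking at some vertex a *prefix*. A set of sites is *shattered* if each of its subsets is its intersection with some prefix. The next proof adapts an argument of Chepoi et al. [26] for balls.

**Lemma 4.** *No set of $h$ sites is shattered.*

**Proof.** Suppose that $R$ is such a set. It is contained in a prefix, so it lies in one component. Since all singletons occur as intersections, every site of $R$ owns some vertex, and hence owns itself.

Any two sites $x,y\in R$ are the first two of $R$ at some vertex $v$, say with $x\prec_v y$. By Lemma 3, every vertex on a shortest path from $y$ to $v$ is owned by $x$ or by $y$. The path starts at a vertex owned by $y$ and ends at one owned by $x$. So the $h$ trees of the Voronoi forest are pairwise adjacent, which gives a $K_h$ minor. $\square$

The prefixes therefore have VC-dimension less than $h$. By the theorem of Haussler and Welzl [27], there is an absolute constant $C$ with the following property. For $0<\delta\le 1/2$, a sample of at least $C(h/\delta)\log(h/\delta)$ independent uniform draws from $N$ sites meets every prefix of size greater than $\delta N$, with probability at least $1/2$. We call a sample that meets all these prefixes *good*.

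We can now fix the parameters. Put $\alpha=\varepsilon/2$ and choose $\eta\in(0,1/2]$ with

$$2^{-\alpha}+\eta^{\alpha}\le1.\tag{3}$$

Put $\delta=r^{-2/3}$ and $m=b\sqrt r$. Choose the constant $r$ so large that $\delta\le 1/2$, that $r$ draws are good with probability at least $1/2$, and that $m\delta\le\eta/2$. Finally, put $N_0=\max\{2m/\eta,\,4r\}$.

### 4.2. Pre-processing

We compute the decomposition of Section 3.2, assign each vertex to a node whose bag contains it, and prepare the tables for centroid computations. We store all distances in $H$. For each node $t$, we store all distances $d_t$ and shortest-path trees in $H-A_t$.

The weights are not known at this stage, but they can produce only polynomially many Voronoi forests with at most $r$ sites. To see this, let $x$ and $y$ lie in one component of $H-A_t$, and sort the numbers $d_t(y,v)-d_t(x,v)$ over the vertices $v$ of that component. The difference $w_x-w_y$ either equals one of these numbers or falls in a gap, so it has at most $2n+1$ *positions*. Its position determines the order of $x$ and $y$ at every vertex.

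A *signature* consists of a node $t$, a set $R$ of at most $r$ vertices, and a position for each pair of vertices of $R$ that lie in a common component of $H-A_t$. There are $n^{\mathcal O(r^2)}$ signatures. Given $t$, $R$ and the weights, binary search finds the signature in $\mathcal O(\log n)$ time. The signature determines the Voronoi forest of $R$ in $H-A_t$.

We enumerate all signatures. We discard those in which some vertex of $U$ has no first site, or has a different owner from its predecessor, since these cannot arise from weights. For each remaining signature we store:

- the output of Lemma 2 for its forest;
- the tables for centroid computations in $\mathcal S$;
- for each node $\nu$, a table giving the component of each vertex in $H-A_t-S_\nu$.

All of this takes polynomial time and space.

### 4.3. Building and searching

A set $X$ of $N$ sites is represented by a tree of *records*. The top record stores $X$, and is a leaf if $N\le N_0$. Otherwise it is completed as follows.

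1. Let $t$ be a centroid of the nodes assigned to the sites. For each $u\in A_t$, store $X$ in a balanced search tree, ordered by the ranking at $u$ in $H$.
2. Draw a sample $R$ of $r$ sites from $X$, and look up its signature for $H-A_t$.
3. Let $\nu$ be a centroid of the homes of the sites in $X\cap U$. Let $\Lambda$ be the set of last vertices of the root paths that cover $S_\nu$.
4. Let $X_0$ consist of the sites that, at some $\ell\in\Lambda$, equal or precede the owner of $\ell$ in $H-A_t$. For each component $K$ of $H-A_t-S_\nu$ that contains a site, let $X_K=(X\cap K)\setminus X_0$.
5. If $|X_0|>\eta N$, or $|X_K|>N/2$ for some $K$, return to step 2. Otherwise, build a child record for each non-empty set among $X_0$ and the $X_K$.

Note that each site is passed to at most one child.

**Lemma 5.** *Each sample is accepted with probability at least $1/2$. The whole tree of records is built in $\mathcal O(N\log^2n)$ expected time.*

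**Proof.** We show that every good sample is accepted. At each $\ell\in\Lambda$, the sites preceding the owner form a prefix that misses $R$. Hence

$$|X_0|\le m(\delta N+1)\le\eta N.$$

Now consider a component $K$. If $K$ lies outside $U$, it is a component of $H-A_t$. Its sites then form a prefix that misses $R$, so there are at most $\delta N\le N/2$ of them. If $K$ lies inside $U$, Lemma 2(ii) leaves two cases. If $K$ is a component of $H-B_t$, the nodes assigned to its vertices lie in one component of the decomposition tree minus $t$. It then holds at most $N/2$ sites, by the choice of $t$. In the other case, the same bound follows from the choice of $\nu$.

One pass through steps 1–5, excluding the recursion, takes $\mathcal O(N\log n)$ time. The children hold disjoint sets of at most $N/2$ sites each, so there are $\mathcal O(\log n)$ levels. $\square$

To answer a query at $v$, we collect candidates, starting at the top record. A leaf contributes all its sites. Any other record contributes the first site of each of its search trees. It then passes the query to the child for $X_0$ and to the child for the component containing $v$, where these exist. We return the candidate that ranks first at $v$ in $H$.

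To prepare for deletions, we prove correctness even when sites have been removed since the records were built.

**Lemma 6.** *Suppose that no record has lost a member of its sample. Then the search returns the correct site in $\mathcal O(n^{\alpha}\log^2n)$ time.*

**Proof.** Let $x$ be the first current site at $v$. We show that any visited non-leaf record holding $x$ either contributes $x$ or passes the query to a child holding $x$. Let $P$ be a shortest path from $x$ to $v$ in $H$. By Lemma 3, $x$ is the first current site at every vertex of $P$.

*Case 1: $P$ meets $A_t$.* Then $x$ is first in one of the search trees.

*Case 2: $P$ misses $A_t\cup S_\nu$.* Then $x$ and $v$ lie in the same component $K$, so $x\in X_0\cup X_K$.

*Case 3: $P$ misses $A_t$ and contains some $u\in S_\nu$.* The vertex $u$ lies on the root path of some $\ell\in\Lambda$. This is a shortest path in $H-A_t$ from the owner $s$ of $\ell$. If $x=s$, then $x\in X_0$. Otherwise $x\prec_u s$ in $H$, since $s$ is still a current site. Deleting $A_t$ leaves the distance from $x$ to $u$ unchanged and cannot shorten the distance from $s$ to $u$. So $x\prec_u s$ also holds in $H-A_t$. Lemma 3 gives $x\prec_\ell s$ in $H-A_t$, and again $x\in X_0$.

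For the running time, consider a search from a record built with $N$ sites. It continues in at most two children, built with at most $N/2$ and $\eta N$ sites respectively. By (3) and induction, the search has at most $N^\alpha$ branches. Each branch contains $\mathcal O(\log n)$ records, and each record takes $\mathcal O(\log n)$ time. $\square$

### 4.4. Insertions and deletions

To delete a site, we follow the chain of records that hold it, removing it from each record and from that record's search trees. A non-leaf record built with $N$ sites *expires* when it loses a member of its sample, or when it has lost $M=\lfloor N/(4r)\rfloor\ge 1$ sites. At the first record on the chain that expires, we rebuild the whole subtree from its remaining sites. This maintains the hypothesis of Lemma 6 and the size bounds on children.

For insertions we use the logarithmic method of Bentley and Saxe [28]. We keep one tree of records in each of the slots $0,\dots,\lceil\log_2n\rceil$, some of which may be empty. To insert a site, find the least $i$ such that the new site and the current sites in slots $0,\dots,i$ number at most $2^i$. Move all these sites to slot $i$ and rebuild it. A query searches every slot and returns the best answer.

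**Theorem 1.** *Fix $h$ and $\varepsilon>0$. A connected $K_h$-minor-free graph with $n$ vertices and non-negative edge lengths can be pre-processed in polynomial time and space so that the following holds. Starting with no sites, insertions and deletions of weighted sites take $\mathcal O(\log^3n)$ amortised expected time, and queries are answered exactly in $\mathcal O(n^\varepsilon)$ time. The operations may depend on earlier answers, but not otherwise on the random choices.*

**Proof.** By Lemma 6, a query is answered correctly in $\mathcal O(n^\alpha\log^3n)=\mathcal O(n^\varepsilon)$ time. The correct answer is unique, so the answers do not depend on the random choices. We may therefore regard the sequence of operations as fixed.

An insertion that rebuilds slot $i$ takes $\mathcal O(2^i\log^2n)$ expected time. By the minimality of $i$, more than $2^{i-1}$ of the sites involved are new or come from lower slots. Each inserted site moves up $\mathcal O(\log n)$ times, which gives the bound for insertions.

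It remains to bound the cost of expiries. Consider a non-leaf record with $N$ sites just before its sample is drawn, and condition on all earlier random choices. These include the samples of its ancestors. They therefore determine when the record would be discarded through the rebuilding of an ancestor or a slot. Let $j$ be the number of deletions of its sites before that time, or before the sequence ends, and put $j'=\min\{j,M\}$.

By Lemma 5, the accepted sample contains any given site with probability at most $2r/N\le1/(2M)$. So the first $j'$ deletions hit the sample with probability at most $j'/(2M)\le1/2$. It follows that the expected number of deletions reaching the record is at least $j'/2$. It also follows that the record expires with probability at most $j'/M$; this is trivial when $j'=M$.

Rebuilding takes $\mathcal O(N\log^2n)=\mathcal O(M\log^2n)$ expected time. The expected cost of this record's expiry is thus $\mathcal O(\log^2n)$ times the expected number of deletions that reach it. Each deletion reaches $\mathcal O(\log n)$ records, and summing over all records completes the proof. $\square$

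## 5. Pricing with non-elementary routes

### 5.1. Networks with an excluded minor

We return to the CARP. Suppose that we are given a set $E_0\subseteq E$, possibly empty, such that $G-E_0$ has no $K_h$ minor. Let $T'$ consist of $T$ and the end-vertices of the edges in $E_0$. Put $k=|T'|$, so that $k\le2|E_R|+2|E_0|+1$. We use two known results.

* Given a graph with non-negative lengths and $k$ terminals, one can compute in polynomial time a minor with $\mathcal O(k^4)$ vertices that contains the terminals and, with new lengths, preserves the distances between them (Krauthgamer et al. [9]).
* Let $\varphi(x,y)$ be any real function. Suppose that a set $X$ can be maintained under insertions, deletions and queries of the form "given $y$, find $x\in X$ minimising $\varphi(x,y)$", and likewise for a set $Y$ with the roles reversed. Then, for sets of size at most $k$, a pair minimising $\varphi$ over $X\times Y$ can be maintained in the time of $\mathcal O(\log^2k)$ such operations per update, amortised. The reduction is deterministic (Eppstein [29]).

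During pre-processing, we replace each component of $G-E_0$ by a minor that preserves the distances among its vertices in $T'$. These minors are $K_h$-minor-free. We pre-process each of them by Theorem 1, with $\varepsilon/5$ in place of $\varepsilon$. Every operation on the resulting data structures takes $\mathcal O(k^{4\varepsilon/5})$ amortised expected time.

If $E_0$ is empty, evaluating (2) is now immediate. We insert each $j\in T$ for which $g(j,q)$ is finite, with that value as its weight, and query each $i\in T$.

In general, consider an auxiliary graph on $T'$. It contains the edges of $E_0$. It also joins each pair $x,y$ in a common component of $G-E_0$ by an edge whose length is their distance $d(x,y)$ in that component. Distances in the auxiliary graph equal $sp$. Thus (2) is solved by Dijkstra's algorithm on this graph, with initial labels $g(\cdot,q)$.

We run the algorithm without listing the second kind of edge, using closest pairs as in geometric matching algorithms [30]. For each component, let $X$ be its set of settled terminals, weighted by their final labels. Let $Y$ be its set of unsettled terminals, with weight zero. Theorem 1 supports both kinds of query for $\varphi(x,y)=w_x+d(x,y)$, so Eppstein's reduction maintains a minimising pair.

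An ordinary heap holds the initial labels, the labels obtained through edges of $E_0$, and the current best pair of each component. Its minimum identifies the next vertex to settle. Settling a vertex moves it from $Y$ to $X$ and relaxes its edges in $E_0$. We also record the initial label from which each final label descends, which gives a minimising $j$ in (2).

**Theorem 2.** *Fix $h$ and $\varepsilon>0$. Consider a CARP instance with positive integer demands and fixed non-negative traversing costs, together with a set $E_0$ such that $G-E_0$ has no $K_h$ minor. After pre-processing in polynomial time and space, with degree depending on $h$ and $\varepsilon$, the pricing problem with non-elementary routes can be solved exactly, for any dual prices, in*

$$\mathcal O\big(Q(|E_R|+|E_0|)^{1+\varepsilon}\big)$$

*expected time. The optimal route is returned as its cost and its sequence of oriented serviced edges.*

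**Proof.** One run of Dijkstra's algorithm makes $\mathcal O(k)$ updates to the sets $X$ and $Y$, and $\mathcal O(k+|E_0|)$ heap operations. Its expected time is

$$\mathcal O\big(k^{1+4\varepsilon/5}\log^2k+|E_0|\log k\big)=\mathcal O\big((|E_R|+|E_0|)^{1+\varepsilon}\big).$$

There are at most $Q+1$ runs, and (1) takes $\mathcal O(Q|E_R|)$ time in total. An optimal route has at most $Q$ services, which are recovered from the recorded minimisers. Its cost is its reduced cost plus the dual prices of these services. $\square$

For example, the bound is $\mathcal O(Q|E_R|^{1+\varepsilon})$ for any network that becomes planar when $\mathcal O(|E_R|)$ given overpasses are deleted, however many non-required edges it has.

We remark that the costs of the edges in $E_0$ are not used during pre-processing. They may therefore change between calls, provided that they remain non-negative. All other deadheading costs must stay fixed.

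### 5.2. Networks with no excluded minor

The following observation shows why the hypothesis concerns minors rather than, say, the ratio of edges to vertices.

**Proposition 1.** *Let $G$ be a minor of a connected graph $G^*$. Every CARP instance on $G$ can be converted into one on $G^*$, with zero costs allowed, that has the same capacity, the same number of required edges, and an equivalent pricing problem for all dual prices.*

**Proof.** Choose disjoint connected sets $V_i$ in $G^*$, one for each $i\in V$. For each edge $\{i,j\}$ of $G$, choose an edge of $G^*$ between $V_i$ and $V_j$ to represent it. The representative inherits the cost of $\{i,j\}$ and, if that edge is required, its demand and dual price.

Give cost zero to the edges inside each $V_i$, and cost $1+\sum_{e\in E}c_e$ to all remaining edges. Place the depot in $V_0$. The distance from any vertex of $V_i$ to any vertex of $V_j$ is then $sp(i,j)$. Hence every sequence of oriented services has the same load and the same least reduced cost in both instances. $\square$

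Suppose that a class of connected graphs excludes no minor. By Proposition 1, any bound on the time per call that depends only on $|E_R|$ and $Q$, and holds for this class, holds for all graphs. The pre-processing remains polynomial whenever $G^*$ can be constructed in polynomial time. This is the case for graphs of maximum degree three, since each vertex can be replaced by a path. Bounded degree alone therefore gives no advantage for bounds of this form. The proposition is a reduction, and we do not claim a lower bound for general graphs.

## 6. Concluding remarks

After polynomial pre-processing, non-elementary routes on a minor-free network with fixed costs can be priced in expected time almost linear in the size of the dynamic programming table. The number of non-required edges does not appear in the bound. For classes with no excluded minor, and with zero costs allowed, such a result would extend to all graphs.

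Three questions remain. First, can the factor $|E_R|^\varepsilon$ be made polylogarithmic for every $h$, with a pre-processing polynomial of modest degree? This would presumably require constructing the separators of Lemma 2 on demand instead of storing them. Second, cuts on the deadheading variables change the edge costs between calls. Our method handles only changes confined to $E_0$, and it would be useful to treat large edge cuts implicitly. Third, with time windows, each deadheading path has both a cost and a duration. Sites then no longer have a single ranking at each vertex, and we do not know whether a comparable bound holds.
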